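# A SHORT CONVERGENCE PROOF FOR THE BYZANTINE-RESILIENT DUAL SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yuan, Wu and Ling introduced a dual subgradient method for vertical federated learning with Byzantine clients. Their main theorem, published without proof, asserts linear convergence to an explicit neighborhood of the solution. We derive it from three elementary estimates, for every penalty parameter, over the full range of learning rates, and with a smaller error constant. The main step writes a client's error as the midpoint of a linear contraction and a sign step. This removes the co-coercivity argument used for the closest related method.

***Index Terms***— Vertical federated learning, Byzantine-resilience, subgradient method, convergence analysis

## 1. INTRODUCTION

In vertical federated learning (FL), clients hold different features of the same samples and train a model through a server. Some clients may be Byzantine, meaning that their messages are arbitrary. Yuan, Wu and Ling [1] limit the damage by solving a dual problem in which messages affect the server only through signs. Their central guarantee is the error bound in [1, Theorem 2].

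This paper gives a short proof of that bound. It makes two contributions:

- We prove the theorem at full strength from the first-order optimality condition and the nonexpansiveness of projections. No result of [1] is assumed.
- We derive the accompanying exact penalty result and primal error bound, with adjusted constants.

**Related work.** The proofs are omitted in [1], and we know of no later proof of its theorem. Our point of comparison is therefore the analysis of robust stochastic aggregation (RSA) by Li et al. [2, Theorem 2], which treats a stochastic, unconstrained problem with smooth losses. That proof inserts the optimality conditions into the client and server updates and splits the resulting squares. It then absorbs the squared gradient differences by the co-coercivity inequality for smooth strongly convex functions [3, Theorem 2.1.12]. A decentralized version appears in [4]. The recent works [5, 6] analyze different, proximal algorithms. The classical analysis of subgradient steps with bounded errors [7] applies here, but its constant involves the largest client gradient on the feasible set, which is absent from the bound in [1]. Growth conditions replace such gradient bounds in [8, 9], without attacks.

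From [2] we keep the squared distance as potential, the monotonicity of the sign terms, and the completion of a square for the attack. Subtracting a normal vector at the optimum is standard; see, e.g., [9]. Viewing a gradient step as the average of the identity and a step twice as long comes from the theory of averaged operators [10]. Our contribution is the way these devices combine, which Remark 3 compares with [2].

## 2. PROBLEM FORMULATION

**Notation.** We write $x_{[n]}$ for the $n$-th entry of $x$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The sign acts entrywise, and $\mathrm{sign}(0)$ may take any value in $[-1,1]$.

**Robust vertical FL formulation.** There are $N$ samples with losses $\ell_n:\mathbb R\to\mathbb R$, a set $\mathcal R$ of $R$ regular clients, and a set $\mathcal B$ of $B$ Byzantine clients. Client $m$ stores its features in $X_m=[x_{1,m},\dots,x_{N,m}]\in\mathbb R^{d_m\times N}$. For $\rho>0$, the learning task is

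$$\min_{w}\ \sum_{n=1}^N\ell_n\Big(\sum_{m\in\mathcal R}x_{n,m}^Tw_m\Big)+\frac\rho2\sum_{m\in\mathcal R}\|w_m\|^2. \tag{1}$$

From now on, $m$ ranges over $\mathcal R$, and $i$ ranges over $\mathcal R\cup\{0\}$, where $0$ denotes the server.

## 3. BYZANTINE-RESILIENT DUAL SUBGRADIENT

### 3.1. The dual problem and its approximations

Let $F_0(\theta):=\sum_n\ell_n^*(\theta_{[n]})$, where $\ell_n^*$ is the convex conjugate of $\ell_n$. By Fenchel duality, (1) is solved by $w_m^\star=-X_m\theta^\star/\rho$, where

$$\theta^\star=\arg\min_{\theta\in\mathbb R^N}\ \rho F_0(\theta)+\frac12\sum_m\|X_m\theta\|^2. \tag{2}$$

Fix $\beta,c,\lambda>0$, and set $\mathcal C:=[-c,c]^N$ and $H_m:=X_m^TX_m+\beta I$. In [1], problem (2) is approximated by

$$\tilde\theta^\star=\arg\min_{\theta\in\mathcal C}\ \rho F_0(\theta)+\frac12\sum_m\theta^TH_m\theta, \tag{3}$$

and then by the penalized problem

$$\{\tilde\theta_i^\star\}=\arg\min_{\theta_i\in\mathcal C}\ \rho F_0(\theta_0)+\sum_m\Big(\frac12\theta_m^TH_m\theta_m+\lambda\|\theta_m-\theta_0\|_1\Big). \tag{4}$$

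### 3.2. The method

All terms of (4) other than $F_0$ are finite everywhere. By the sum and chain rules [11, Theorems 23.8 and 23.9], the subgradients of its objective are exactly the vectors with blocks

$$g_0=\rho p-\lambda\sum_m s_m,\qquad g_m=H_m\theta_m+\lambda s_m, \tag{5}$$

where $p\in\partial F_0(\theta_0)$ and $s_m=\mathrm{sign}(\theta_m-\theta_0)$. Algorithm 1 of [1] takes such a subgradient $g^k$ at the current iterate and sets

$$\theta_m^{k+1}=\mathrm{Proj}_{\mathcal C}(\theta_m^k-\alpha g_m^k),\qquad \theta_0^{k+1}=\mathrm{Proj}_{\mathcal C}\big(\theta_0^k-\alpha(g_0^k+b^k)\big). \tag{6}$$

Here $b^k:=\lambda\sum_{j\in\mathcal B}\mathrm{sign}(\theta_0^k-\xi_j^k)$, and the Byzantine messages $\xi_j^k$ are arbitrary. We use only that $\|b^k\|\le\lambda B\sqrt N$. The primal iterates are $w_m^k:=-X_m\theta_m^k/\rho$.

Two conventions are implicit in [1]. The server starts in $\mathcal C$. The same $s_m$ also appears in both parts of (5), as happens with $\mathrm{sign}(0)=0$. Section 5 shows that the theorem fails without either convention.

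## 4. PERFORMANCE ANALYSIS

We work under the two assumptions of [1].

**Assumption 1** (SMOOTHNESS). *Every $\ell_n$ is convex and has an $L$-Lipschitz derivative.*

**Remark 1** (MONOTONICITY OF $\partial F_0$). The relation $p\in\partial F_0(\theta)$ is equivalent to $\theta_{[n]}=\ell_n'(p_{[n]})$ for all $n$ [11, Theorem 23.5]. Each $\ell_n'$ is nondecreasing and $L$-Lipschitz. Hence, for $p\in\partial F_0(\theta)$ and $q\in\partial F_0(\phi)$,

$$\langle p-q,\theta-\phi\rangle=\sum_n|p_{[n]}-q_{[n]}|\,|\theta_{[n]}-\phi_{[n]}|\ge\frac1L\|\theta-\phi\|^2. \tag{7}$$

**Assumption 2** (BOUNDED SUBGRADIENT). *Subgradients of $F_0$ at points of $\mathcal C$ have norm at most $G$.*

**Remark 2** (OPTIMALITY CONDITION). Suppose $x^\star$ minimizes a proper convex function over a polyhedron that meets the interior of its domain. Then some subgradient $g^\star$ at $x^\star$ satisfies $\langle g^\star,x-x^\star\rangle\ge0$ throughout the polyhedron [11, Theorem 27.4]. This applies to (3) and (4): the set $\partial F_0(\theta_0^0)$ used in the first step is nonempty and bounded, so $\theta_0^0$ is interior to the domain of $F_0$ [11, Theorem 23.4]. Varying one block at a time in (4) gives

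$$\langle g_i^\star,\theta-\tilde\theta_i^\star\rangle\ge0\qquad\text{for all }\theta\in\mathcal C\text{ and all }i, \tag{8}$$

where $g^\star$ has the form (5) at the solution, with some $p^\star$ and $s_m^\star$.

**Proof highlights.** The condition $\alpha\le1/(\beta+\delta)$ below says that the doubled step $I-2\alpha H_m$ contracts by the factor $1-2\alpha\beta$. We therefore split each client update into two halves, one linear and one containing only signs. The server needs no splitting, because its direction is already bounded.

**Theoretical results.** The first theorem identifies the solution of (4) for large $\lambda$. It is not used in the proof of Theorem 2.

**Theorem 1.** *Under Assumptions 1 and 2, if $\lambda\ge\lambda_0:=\max_m\|H_m\tilde\theta^\star\|_\infty$, then $\tilde\theta_i^\star=\tilde\theta^\star$ for all $i$.*

*Proof.* Optimality in (3) gives $p\in\partial F_0(\tilde\theta^\star)$ such that $v:=\rho p+\sum_mH_m\tilde\theta^\star$ satisfies $\langle v,\theta-\tilde\theta^\star\rangle\ge0$ on $\mathcal C$. At the point whose blocks all equal $\tilde\theta^\star$, we may take $s_m=-H_m\tilde\theta^\star/\lambda$ in (5). Then $g_m=0$ and $g_0=v$, so this point minimizes (4). □

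The main result is [1, Theorem 2], with the constants as printed there:

$$\delta:=\max_m\|H_m\|,\qquad \underline\eta:=\min\Big\{\frac{2\beta\delta}{\beta+\delta},\frac\rho L\Big\},\qquad \Delta_0:=\sum_i\|\theta_i^0-\tilde\theta_i^\star\|^2,$$

$$\Delta_1:=8NR\lambda+12\lambda^2R^2N+3\lambda^2B^2N+6\rho^2G^2,\qquad \Delta_2:=\frac{\lambda^2B^2NL}{\rho}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\alpha\le1/(\beta+\delta)$. For every $\lambda>0$, every attack and every $k\ge0$,*

$$\sum_i\|\theta_i^k-\tilde\theta_i^\star\|^2\le(1-\alpha\underline\eta)^k\Delta_0+\frac{\alpha\Delta_1}{\underline\eta}+\frac{\Delta_2}{\underline\eta}. \tag{9}$$

*Moreover, $\Delta_1$ can be replaced by the smaller constant*

$$D:=8\lambda^2RN+\big(\rho G+\lambda(R+B)\sqrt N\big)^2.$$

*Proof.* We drop the index $k$ and mark the next iterate by $+$. Put

$$e_i:=\theta_i-\tilde\theta_i^\star,\qquad V:=\sum_i\|e_i\|^2,\qquad u_m:=\lambda(s_m-s_m^\star),\qquad u_0:=g_0+b.$$

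Since $\beta I\preceq H_m\preceq\delta I$ and $\alpha(\beta+\delta)\le1$, we have $\|I-2\alpha H_m\|\le1-2\alpha\beta$. Also $1-\alpha\beta\ge\delta/(\beta+\delta)$, so

$$\tfrac12(1-2\alpha\beta)^2+\tfrac12=1-2\alpha\beta(1-\alpha\beta)\le1-\alpha\underline\eta. \tag{10}$$

By (8), $\tilde\theta_m^\star=\mathrm{Proj}_{\mathcal C}(\tilde\theta_m^\star-\alpha g_m^\star)$, and by (5), $g_m-g_m^\star=H_me_m+u_m$. Nonexpansiveness of the projection, convexity of $\|\cdot\|^2$, and (10) give in turn

$$\begin{aligned}\|e_m^+\|^2&\le\big\|\tfrac12(I-2\alpha H_m)e_m+\tfrac12(e_m-2\alpha u_m)\big\|^2\\&\le\tfrac12(1-2\alpha\beta)^2\|e_m\|^2+\tfrac12\|e_m-2\alpha u_m\|^2\\&\le(1-\alpha\underline\eta)\|e_m\|^2-2\alpha\langle u_m,e_m\rangle+2\alpha^2\|u_m\|^2.\end{aligned} \tag{11}$$

For the server, nonexpansiveness and $\tilde\theta_0^\star\in\mathcal C$ give

$$\|e_0^+\|^2\le\|e_0\|^2-2\alpha\langle u_0,e_0\rangle+\alpha^2\|u_0\|^2. \tag{12}$$

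As $u_0=g_0^\star-\sum_mu_m+\rho(p-p^\star)+b$, the inner products add up to

$$\begin{aligned}\sum_i\langle u_i,e_i\rangle&=\langle g_0^\star,e_0\rangle+\sum_m\langle u_m,e_m-e_0\rangle+\rho\langle p-p^\star,e_0\rangle+\langle b,e_0\rangle\\&\ge\frac\rho L\|e_0\|^2-\lambda B\sqrt N\,\|e_0\|\ \ge\ \frac{\rho}{2L}\|e_0\|^2-\frac{\Delta_2}{2}.\end{aligned} \tag{13}$$

Here the first term is nonnegative by (8), the second is nonnegative because the sign is nondecreasing, and the third is bounded by (7). The last inequality completes a square.

Now add (11) over $m$ to (12), and apply (13) and $\rho/L\ge\underline\eta$. Since $\|u_m\|\le2\lambda\sqrt N$ and $\|u_0\|\le\rho G+\lambda(R+B)\sqrt N$, we obtain

$$V^+\le(1-\alpha\underline\eta)V+\alpha^2D+\alpha\Delta_2. \tag{14}$$

By (10), $1-\alpha\underline\eta\in[\frac12,1)$, so summing a geometric series proves (9) with $D$ in place of $\Delta_1$. Finally, Cauchy–Schwarz and $R\le R^2$ give $D\le11\lambda^2R^2N+3\lambda^2B^2N+3\rho^2G^2\le\Delta_1$. □

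**Remark 3** (COMPARISON WITH RSA). Three parts of the argument in [2] are no longer needed.

- *Co-coercivity.* No squared gradient difference appears in (11), so nothing has to be absorbed. The learning rate condition and the rate $2\beta\delta/(\beta+\delta)$ both come from one matrix norm.
- *Recentering and splitting the server's square.* With nonsmooth $F_0$, bounding the resulting differences term by term gives $(2\rho G+2\lambda R\sqrt N+\lambda B\sqrt N)^2$, which can exceed $\Delta_1$. Omitting this step in (12) both shortens the proof and reaches the stated constant.
- *The auxiliary parameter.* The free parameter $\epsilon$ that [2] carries through its rate and error terms is replaced by the fixed square in (13).

The primal error bound follows directly.

**Corollary 1.** *Let Assumptions 1 and 2 hold, $\lambda\ge\lambda_0$ and $\gamma:=\max_m\|X_m\|^2$. After $k\ge2$ steps with $\alpha=\ln(k)/(\underline\eta k)\le1/(\beta+\delta)$,*

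$$\sum_m\|w_m^k-w_m^\star\|^2\le\frac{2\gamma}{\rho^2}\Big(\frac{\Delta_0}{k}+\frac{D\ln k}{\underline\eta^2k}+\frac{\Delta_2}{\underline\eta}+R\|\tilde\theta^\star-\theta^\star\|^2\Big).$$

*Proof.* We have $\|w_m^k-w_m^\star\|^2\le2\gamma\rho^{-2}(\|\theta_m^k-\tilde\theta^\star\|^2+\|\tilde\theta^\star-\theta^\star\|^2)$. Sum over $m$, apply Theorems 1 and 2, and use $(1-\alpha\underline\eta)^k\le1/k$. □

**Remark 4** (DIFFERENCES FROM [1]). Theorem 2 needs no correction, but the two auxiliary statements differ from the printed ones. The threshold in [1, Theorem 1] has $X_m^TX_m$ in place of $H_m$, which is insufficient (Section 5). Corollary 1 has the order in $k$ of [1, Corollary 1], with the learning rate set by the horizon. The constants printed there have $\rho$ and $\underline\eta$ where ours have $\rho^2$ and $\underline\eta^2$, and we do not claim those constants.

## 5. NUMERICAL EXAMPLES

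**Setting.** Take $N=R=1$, $B=0$, $X_1=\beta=\rho=c=1$ and $\ell_1(z)=\frac12(z+3)^2$. Then $F_0(\theta)=\frac12\theta^2-3\theta$, $L=\underline\eta=1$, $G=4$, $\tilde\theta^\star=1$ and $\lambda_0=2$. For $\lambda=3$ and $\alpha=10^{-3}$, the solution of (4) is $(\theta_0,\theta_1)=(1,1)$, and the right side of (9) is $0.999^k\Delta_0+0.228$.

**Ties must be broken consistently.** Start at $(0,0)$. If the client uses $\mathrm{sign}(\theta_1-\theta_0)=0$ and the server uses $\mathrm{sign}(\theta_0-\theta_1)=1$, neither moves. The squared error stays at $2$, so (9) fails for large $k$.

**The server must start in $\mathcal C$.** Add $3000\max\{\theta-\frac32,0\}$ to $F_0$. The result is $1$-strongly convex, hence the conjugate of a loss satisfying Assumption 1 with $L=1$, and it is unchanged near $\mathcal C$. Starting from $(2,1)$ gives $\Delta_0=1$ and $\theta_0^1=-1$. The squared error is then at least $4$, so (9) fails at $k=1$.

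**The threshold must involve $\beta$.** The condition in [1, Theorem 1] allows $\lambda=1$. For this value, the objective of (4) equals $-\frac74$ at $(1,\frac12)$ and $-\frac32$ at $(1,1)$. Thus $(\tilde\theta^\star,\tilde\theta^\star)$ is not optimal.

## 6. CONCLUSION AND FUTURE WORK

The convergence theorem of [1] follows from the midpoint estimate (11), the plain subgradient estimate (12), and the monotonicity estimate (13). The argument assumes exact client gradients. Carrying it over to mini-batch updates is a natural next step.
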